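# Bounding the Sample Size of Homologous Triangle Influence Maximization by One Exponential Moment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Homologous triangle influence maximization* (HΔIM) asks for $k$ seed users in an $n$-node network that maximize the expected weight of the triangles reached from a common seed. Hu, Zheng, and Lian solve it by doubling two collections of samples until a test certifies the ratio $1-1/e-\epsilon$ or a cap is hit. Their main theorem bounds the expected number of samples, and its proof combines five deviation events. We replace that proof by one expectation and one use of Markov's inequality. The resulting explicit bound holds for every $0<\epsilon<1-1/e$. It has the order they state whenever $\epsilon\ge\exp(-n^k/\delta)$, where $\delta$ is the confidence parameter. We also prove the approximation guarantee. For runs that end at the cap, it requires the lower bound on the optimum that the cap implicitly assumes. Two examples show that the original statement is false if either condition is simply dropped.

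## 1 INTRODUCTION

Influence maximization (IM) [7] selects a few users of a social network from whom information spreads as widely as possible. Hu et al. [6] argue that the stability of the influenced group also matters, and so they count influenced *triangles*. Their framework rests on a submodular problem, HΔIM, which they solve by *reverse influence sampling* (RIS) [1].

Their main result [6, Theorem 2] states that, in expectation,

$$O\!\left(\frac{(k\log n+\log(1/\delta))\,\Omega(G)}{\epsilon^{2}\,\Gamma(S^o)}\right)\tag{1}$$

samples are drawn to obtain the ratio $1-1/e-\epsilon$. Here $\Omega(G)$ is the total triangle weight and $\Gamma(S^o)$ is the optimal spread. This paper gives a simpler proof.

### 1.1 Motivation

The algorithm chooses a seed set on one collection of samples and tests it on another. The proof in [6] follows the analysis of OPIM-C [11] and compares each observed coverage with its mean. This takes five deviation events, five auxiliary error parameters, and a threshold that is the maximum of three terms. The validation errors are measured relative to the unknown spread of the chosen set. The proof must therefore show that this set is nearly optimal before it can show that the algorithm stops.

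The test itself, however, only compares two observed counts. We also compare them directly, and the unknown spread cancels.

### 1.2 Challenges and Our Contributions

A round can fail for two reasons. The chosen set may cover too few samples, or it may do much better on the first collection than on the second. We capture both in a single product, which has exponentially small mean but cannot be small when the round fails. Our contributions are as follows.

- We bound the expected sample size with an explicit constant (Theorem 1). The proof quotes no concentration inequality and does not use the approximation guarantee. It yields (1) whenever $\epsilon\ge\exp(-n^k/\delta)$.
- We prove the approximation guarantee by short standard arguments (Theorem 2). For sets accepted by the test, no further condition is needed. For sets returned at the cap, we assume $\Gamma(S^o)/\Omega(G)\ge k/(3n_\triangle)$, where $n_\triangle$ is the number of directed triangles.
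- These two conditions do not appear in [6]. We show that its statement fails if either one is omitted (Section 5).

## 2 PROBLEM DEFINITION

### 2.1 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes. A diffusion model is given by a random subgraph $g$ of *live* edges. This includes the independent cascade (IC) and linear threshold models [7]. Each triple $\langle u,v,w\rangle$ that forms triangles has a weight $\omega_{uvw}\ge0$, and $\Omega(G)$ is the sum of these weights. The number of directed triangles, written $nt$ in [6], is $n_\triangle\le 8\binom n3$.

### 2.2 Problem Statement

**Definition 1.** *(Homologous Triangle Influence Spread [6].) For $S\subseteq V$, the spread $\Gamma(S)$ is the expected total weight of the triples whose three nodes are all reachable in $g$ from a single node of $S$.*

**Problem Statement 1.** *(HΔIM [6].) Given $1\le k\le n$, find a $k$-node set $S^o$ that maximizes $\Gamma$.*

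We write

$$\rho=1-1/e,\qquad N=\binom nk,\qquad p(S)=\frac{\Gamma(S)}{\Omega(G)},\qquad p^*=p(S^o).$$

Throughout, $0<\delta\le1/2$ as in [6]. We also take $0<\epsilon<\rho$ and $p^*>0$, since otherwise every set attains the required ratio. A $k$-node set $S$ is *good* if $p(S)\ge(\rho-\epsilon)p^*$, and *bad* otherwise.

## 3 ALGORITHMIC FRAMEWORK

### 3.1 The Doubling Algorithm

**Definition 2.** *(Reverse Reachable Intersection Set [6].) Draw a triple $\langle u,v,w\rangle$ with probability $\omega_{uvw}/\Omega(G)$, and draw $g$ independently. The RRI set consists of the nodes that reach all of $u,v,w$ in $g$. It may be empty.*

The algorithm keeps two independent collections $\mathcal R_1,\mathcal R_2$ of RRI sets. Let $X(S)$ and $Y(S)$ count the members of $\mathcal R_1$ and $\mathcal R_2$, respectively, that meet $S$. With $b=\ln(2/\delta)$, the parameters of [6, Theorem 2] are

$$\Lambda_0=2\left(\rho\sqrt b+\sqrt{\rho(\ln N+b)}\right)^2,\qquad \Lambda_{\max}=\frac{3n_\triangle\Lambda_0}{\epsilon^2k},$$

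$$i_{\max}=\max\left\{1,\left\lceil\log_2\frac{\Lambda_{\max}}{\Lambda_0}\right\rceil\right\},\qquad a=\ln\frac{3i_{\max}}{\delta}.$$

We have rounded $i_{\max}$ so that it is a positive integer and the last round reaches the cap $\Lambda_{\max}$. Up to a common factor, the lower and upper estimates in that theorem are

$$\mathrm{lb}(z)=\left(\sqrt{z+\tfrac{2a}9}-\sqrt{\tfrac a2}\right)^2-\tfrac a{18}=z+\tfrac{2a}3-\sqrt{2az+\tfrac{4a^2}9},$$

$$\mathrm{ub}(z)=\left(\sqrt{z+\tfrac a2}+\sqrt{\tfrac a2}\right)^2=z+a+\sqrt{2az+a^2}.$$

Each round computes, from $\mathcal R_1$ alone, a greedy $k$-node set $S'$ and a number $U$ such that

$$X(S^o)\le U\le X(S')/\rho.\tag{2}$$

The number $U$ is called $\Phi_1^u(S^o)$ in [6], and (2) is the hypothesis on it in the form used by the proof there. Greedy maximum coverage satisfies $X(S')\ge\rho\max_{|S|=k}X(S)$ [8], so $U=X(S')/\rho$ is always a valid choice.

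**Algorithm 1** Sampling for HΔIM [6]

1. **for** $i=1,\dots,i_{\max}$ **do**
2. &emsp;extend each of $\mathcal R_1,\mathcal R_2$ to $\theta_i=2^i\lceil\Lambda_0\rceil$ independent RRI sets
3. &emsp;compute $S'$ and $U$ from $\mathcal R_1$
4. &emsp;*accept* if $\mathrm{lb}(Y(S'))\ge(\rho-\epsilon)\,\mathrm{ub}(U)$, and *reject* otherwise
5. &emsp;**if** the round accepts or $i=i_{\max}$ **then return** $S'$

### 3.2 Theoretical Foundation

**Lemma 1.** *A fixed set $S$ meets a random RRI set with probability $p(S)$.*

*Proof.* Given $g$, the set $S$ meets the RRI set of a triple exactly when one of its nodes reaches the whole triple. Sum $\omega_{uvw}/\Omega(G)$ over these triples and average over $g$. □

As in [3], we regard both sample sequences as drawn in advance, so each round is defined whether or not the algorithm reaches it. In a round with $\theta$ sets per collection, $X(S)$ and $Y(S)$ are then independent $\mathrm{Bin}(\theta,p(S))$ variables for each fixed $S$.

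## 4 ANALYSIS DETAILS

### 4.1 The Sample Size

Put $L=\ln N+2a$.

**Lemma 2.** *A round with $\theta$ sets per collection rejects with probability at most $\exp(L-\epsilon^2p^*\theta/16)$.*

*Proof.* Let $t=\epsilon/4$. Since $\rho<2/3$, we have $t<1/6$ and $(\rho-\epsilon)/\rho\le1-6t$. For each $k$-node set $S$, define

$$W(S)=(1+t)^{X(S)}\,(1-t)^{Y(S)}\,(1-t^2)^{X(S^o)}.$$

*The mean of $W(S)$ is small.* A member of $\mathcal R_1$ contributes the factor $(1+tI)(1-t^2J)\le1+tI-t^2J$, where $I$ and $J$ indicate that it meets $S$ and $S^o$. A member of $\mathcal R_2$ contributes a factor of mean $1-tp(S)$. Independence and $1+z\le e^z$ give

$$\mathbb E[W(S)]\le\bigl(1+tp(S)-t^2p^*\bigr)^\theta\bigl(1-tp(S)\bigr)^\theta\le e^{-t^2p^*\theta}.\tag{3}$$

*Rejection keeps $W(S')$ from being small.* Write $x=X(S')$ and $y=Y(S')$. Subadditivity of the square root and $\sqrt{2az}\le tz+a/(2t)$ give

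$$\mathrm{lb}(y)\ge(1-t)y-\frac a{2t},\qquad \mathrm{ub}(U)\le(1+t)U+2a+\frac a{2t}.$$

By (2), $(\rho-\epsilon)(1+t)U\le(1-6t)(1+t)x\le(1-5t)x$. Hence rejection implies

$$(1-t)y<(1-5t)x+(1+2t)\,a/t.$$

Multiply by $(1+t)/(1-t)$. Since $(1-5t)(1+t)\le(1-3t)(1-t)$ and $(1+2t)(1+t)\le2(1-t)$, we obtain

$$(1+t)y<(1-3t)x+2a/t.$$

Now use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $X(S^o)\le x/\rho$ and $(1+t^2)/\rho\le2$:

$$\ln W(S')\ge(t-t^2)x-(t+t^2)y-2t^2x=t\bigl[(1-3t)x-(1+t)y\bigr]>-2a.$$

So rejection implies $\sum_{|S|=k}W(S)>e^{-2a}$. By (3) and Markov's inequality, this has probability at most $Ne^{2a-t^2p^*\theta}$. □

**Theorem 1.** *The total number $T$ of RRI sets drawn by Algorithm 1 satisfies*

$$\mathbb E[T]\le 64\left(\ln\binom nk+2\ln\frac{3i_{\max}}\delta+1\right)\frac{\Omega(G)}{\epsilon^2\,\Gamma(S^o)}.$$

*If $\epsilon\ge\exp(-n^k/\delta)$, the right-hand side has the order (1).*

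*Proof.* Let $c=\epsilon^2p^*/32$. From $b\le2a$ and $L\ge1$ we get $\Lambda_0\le8L$ and $\theta_1\le18L\le L/c$. Take any $z\ge L/c$. If $T/2>z$, then the round with $\theta_i\in(z/2,z]$ rejected. By Lemma 2, this has probability at most $e^{L-cz}$. Therefore

$$\mathbb E[T/2]\le\frac Lc+\int_{L/c}^\infty e^{L-cz}\,dz=\frac{L+1}c,$$

which is the stated bound.

Finally, $i_{\max}=O(\ln n+\ln(1/\epsilon))$. This is $O(n^k/\delta)$ when $\epsilon\ge\exp(-n^k/\delta)$, and then $L=O(k\log n+\log(1/\delta))$. □

### 4.2 The Approximation Guarantee

The next two lemmas are the arguments of [11] and [12], respectively. We include them to keep the proof complete. They use the standard tail bounds [5] for a binomial variable $B$ with mean $\mu$ and for $d>0$:

$$\Pr[B\le\mu-d]\le e^{-d^2/(2\mu)},\qquad\Pr[B\ge\mu+d]\le e^{-d^2/(2\mu+2d/3)}.\tag{4}$$

In both lemmas we fix a round with $\theta$ sets per collection and put $m=\theta p^*$.

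**Lemma 3.** *The round accepts a bad set with probability at most $2e^{-a}$.*

*Proof.* As equations in $\mu$,

- $(\mu-B)^2=2a\mu$ has larger root $\mathrm{ub}(B)\ge B$;
- $(B-\mu)^2=a\bigl(2\mu+2(B-\mu)/3\bigr)$ has smaller root $\mathrm{lb}(B)\le B$.

Thus each of the events $\mathrm{ub}(B)<\mu$ and $\mathrm{lb}(B)>\mu$ requires a deviation beyond the point where the corresponding bound in (4) equals $e^{-a}$. Each therefore has probability at most $e^{-a}$.

Apply the first fact to $X(S^o)$. Apply the second to $Y(S')$, which is binomial once we condition on $S'$. Outside an event of probability at most $2e^{-a}$, acceptance then gives

$$\theta p(S')\ge\mathrm{lb}(Y(S'))\ge(\rho-\epsilon)\,\mathrm{ub}(U)\ge(\rho-\epsilon)\,\mathrm{ub}(X(S^o))\ge(\rho-\epsilon)m.\qquad\square$$

**Lemma 4.** *If $\epsilon^2m\ge\Lambda_0$, then $S'$ is bad with probability at most $2e^{-b}$.*

*Proof.* Let $d_1=\sqrt{2bm}$ and $d_2=\sqrt{2\rho(\ln N+b)m}$, so that $\rho d_1+d_2=\sqrt{\Lambda_0m}\le\epsilon m$. By (4), $X(S^o)>m-d_1$ except with probability at most $e^{-b}$. In that case (2) gives

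$$X(S')>\rho m-\rho d_1\ge(\rho-\epsilon)m+d_2.$$

For a fixed bad set $S$, the mean $\mu$ of $X(S)$ is below $(\rho-\epsilon)m$, so $2\mu+2d_2/3\le2\rho m$. By (4), $X(S)$ exceeds $(\rho-\epsilon)m+d_2$ with probability at most $e^{-d_2^2/(2\rho m)}=e^{-b}/N$. A union bound over the bad sets finishes the proof. □

**Theorem 2.** *Algorithm 1 accepts a bad set with probability at most $2\delta/3$. If $\Gamma(S^o)/\Omega(G)\ge k/(3n_\triangle)$, then its output, whether accepted or returned at the cap, is a $(1-1/e-\epsilon)$-approximation with probability at least $1-5\delta/3$.*

*Proof.* Summing Lemma 3 over the rounds gives $2i_{\max}e^{-a}=2\delta/3$. Under the additional condition, the last round has $\epsilon^2m\ge\epsilon^2\Lambda_{\max}p^*\ge\Lambda_0$. By Lemma 4, its set is bad with probability at most $2e^{-b}=\delta$. □

The statement in [6] specifies no success probability. To obtain $1-\delta$, take $b=\ln(6/\delta)$. Theorem 1 is unaffected, because $b\le2a$ still holds.

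## 5 CASE STUDY: WHY THE TWO CONDITIONS ARE NEEDED

The proof in [6] absorbs $\log i_{\max}$ into $O(k\log n+\log(1/\delta))$. For extremely small $\epsilon$, this step fails, and so does (1).

**Example 1.** Take the complete bidirected graph under IC, with all edge probabilities and triple weights equal to $1$. Let $k=1$, $\delta=1/2$, and $U=X(S')/\rho$. Every RRI set is $V$, so $p^*=1$ and $X(S')=Y(S')=\theta$. Acceptance requires

$$\theta\ge(\rho-\epsilon)\left(\theta/\rho+\sqrt{2a\theta/\rho}\right),\quad\text{that is,}\quad\epsilon^2\theta\ge2\rho(\rho-\epsilon)^2a.$$

Fix $n$ and let $\epsilon\to0$. Then $a\to\infty$, while $\epsilon^2\Lambda_{\max}$ stays constant. For small enough $\epsilon$, no round below the cap accepts, and so $T\ge\Lambda_{\max}\ge n_\triangle\epsilon^{-2}\ln n$. Here (1) reads $O(\epsilon^{-2}\log n)$. Since $n$ is arbitrary, no absolute constant makes it valid for all $\epsilon$.

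The proof in [6] also does not treat a run that hits the cap before it has enough samples. In conventional IM, the seeds alone guarantee a spread of $k$. In HΔIM, the optimum can be arbitrarily small.

**Example 2.** Under IC, take an isolated node $s$ and a directed 3-cycle of positive weight whose edges have probability $\eta>0$. Let $k=1$, and let the greedy rule break ties in favor of $s$. An RRI set is nonempty with probability at most $3\eta^2$, and the cap does not depend on $\eta$. As $\eta\to0$, all samples are empty with probability tending to $1$. The algorithm then returns $\{s\}$, whose spread is $0$, although the optimum is positive.

## 6 RELATED WORK

### 6.1 Influence Maximization

Kempe et al. [7] formulated IM as a discrete optimization problem, and Borgs et al. [1] introduced RIS. The formula for $\Lambda_0$ and the argument of Lemma 4 come from IMM [12]. Chen [3] explained why fixed-size bounds cannot be applied directly at a random stopping time.

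The closest work is OPIM-C by Tang et al. [11]. It supplies the two-collection test, the confidence bounds of Lemma 3, and the sample-size analysis adapted in [6]. Recent work still relies on that analysis [4], and we know of no earlier simplification of it. Lemma 2 uses nothing about triangles, so it also applies to the test of OPIM-C. Zhang [14] gives a short uniform-convergence proof for a fixed sample size, but determines that size by a different procedure.

### 6.2 Comparing Two Samples

Comparing two independent samples in place of a sample and its mean is the ghost-sample idea of Vapnik and Chervonenkis [13]. Exponential moments of such comparisons are common in learning theory [2, 10], as is the linearization of a square root [9]. Lemma 2 borrows these ideas. The step specific to this problem is to use the algorithm's validation collection as the ghost sample and to insert the factor $(1-t^2)^{X(S^o)}$, so that one moment controls the whole stopping test.

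## 7 CONCLUSION

We bounded the expected sample size for HΔIM using a single product whose mean is exponentially small for every seed set. This gives the bound of Hu et al. for $\epsilon\ge\exp(-n^k/\delta)$, and a bound with an additional $\log i_{\max}$ term for smaller $\epsilon$. The approximation guarantee is proved separately. It holds for accepted sets, and it holds at the cap when $\Gamma(S^o)/\Omega(G)\ge k/(3n_\triangle)$.

## REFERENCES

[1] Christian Borgs, Michael Brautbar, Jennifer Chayes, and Brendan Lucier. 2014. Maximizing social influence in nearly optimal time. In *SODA*. 946–957.

[2] Olivier Catoni. 2004. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.

[3] Wei Chen. 2018. An issue in the martingale analysis of the influence maximization algorithm IMM. arXiv:1808.09363.

[4] Xiaolong Chen. Influence minimization made simple. arXiv:2612.45067.

[5] Fan Chung and Linyuan Lu. 2006. Concentration inequalities and martingale inequalities: A survey. *Internet Mathematics* 3, 1, 79–127.

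[6] Zheng Hu, Weiguo Zheng, and Xiang Lian. 2023. Triangular stability maximization by influence spread over social networks. *PVLDB* 16, 11, 2818–2831. Theorem numbers refer to the technical report.

[7] David Kempe, Jon Kleinberg, and Éva Tardos. 2003. Maximizing the spread of influence through a social network. In *SIGKDD*. 137–146.

[8] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14, 265–294.

[9] Dmitry Panchenko. 2003. Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability* 31, 4. arXiv:math/0405354.

[10] François Portier. 2026. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

[11] Jing Tang, Xueyan Tang, Xiaokui Xiao, and Junsong Yuan. 2018. Online processing algorithms for influence maximization. In *SIGMOD*. 991–1005.

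[12] Youze Tang, Yanchen Shi, and Xiaokui Xiao. 2015. Influence maximization in near-linear time: A martingale approach. In *SIGMOD*. 1539–1554.

[13] Vladimir N. Vapnik and Alexey Ya. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 2, 264–280.

[14] Zhijie Zhang. 2026. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.
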